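# Socially Optimal Multi-user Learning under Arbitrarily Varying Rates and Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ users who share $N$ channels for $T$ rounds. The mean reward on a channel is an unknown function of time and of the number of users on it. It is fixed in advance, common to all users and nonincreasing in their number, and is otherwise arbitrary. A user sees only its own noisy reward. We assume that the users know $M,N,T$ and have distinct indices, a common clock and shared random bits. We give an algorithm whose regret against the best fixed allocation is at most $M\sqrt T\exp\big(O(\sqrt{\ln T\,\ln(K\ln T)})\big)$, where $K$ is the number of allocations. For fixed $M,N$ this is $T^{1/2+o(1)}$, and the exponent is optimal. No lower bound on the rates or on the strength of the interference is needed.

## 1 Introduction

We study decentralized spectrum sharing when users on the same channel reduce each other's rates without necessarily destroying them. In the model of Tekin and Liu [18], each of $n$ users on channel $j$ receives $r_j(t)g_j(n)$. Both the rate $r_j(t)$ and the interference function $g_j$ are unknown. The socially optimal allocation may put several users on one channel, and it need not be a Nash equilibrium. Selfish learning therefore need not find it.

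For iid rates, and users who are told how many others share their channel, [18] gives regret $O(T^{(2M-1+2\gamma)/(2M)})$ for arbitrarily small $\gamma>0$. It concludes that less cooperation and more uncertainty make the social optimum harder to reach. This raises two questions. Can the optimum be learned from individual rewards alone when nothing about the channels is stationary? If so, does decentralization change the exponent of the regret?

We show that it can be learned, with the centralized exponent $1/2$. We replace $r_j(t)g_j(n)$ by any function $f_t(j,n)$ that is fixed in advance and nonincreasing in $n$. The interference itself may thus change in every round. The users are cooperative, know $M,N,T$, and have distinct indices, a common clock and shared random bits. They have no communication link and do not observe loads or collisions. The indices and shared bits are not assumed in [18].

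Interference is the only way in which one user can inform another. It may be very weak, may appear only at loads far from the current ones, and may vanish just when the best allocation changes. The proof handles this in three steps.

In the first step, the users signal through interference and protect themselves individually while a message is delayed. We show that a message can be delayed only while all nearly optimal allocations that use several channels suffer little interference. In that case coordination is worth little.

In the second step, one user runs exponential weights over allocations and updates only after a significant change. This keeps coordination cheap, but the algorithm lags behind the channels. We bound the cost of the lag by a small multiple of what a faster switching schedule would gain.

In the third step, faster copies of the algorithm run on short, randomly placed intervals. The extra gain of each copy pays for the lag of the previous one.

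Work on multi-user bandits is surveyed in [6]. For iid rates with zero reward on collision, [5,13] treat users who cannot sense collisions. Stationary models with nonzero shared rewards are studied in [7,14,19]. For arbitrary rates, the results known to us concern zero reward on collision. With collision information, Alatur et al. [1] obtained regret $\tilde O(T^{2/3})$, and Bubeck et al. [8] obtained $\tilde O(\sqrt T)$ for two users. Without it, [8] obtained $\tilde O(T^{1-1/(2M)})$; see also [16].

The closest work is that of Gan [10], who obtains $\tilde O(M^{3/2}\sqrt{NT})$ for the collision model without collision information or shared randomness. In that model his bound is stronger than ours. His protocol uses the fact that a positive reward certifies the absence of a collision, so that blocking messages also removes the reward at stake. Neither property holds for general interference. To our knowledge, the exponent $1/2$ was not known for arbitrary rates even with fixed unknown nonincreasing $g_j$.

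We use several earlier ideas. Signalling by deliberate collisions appears in [5], and [10] charges message delays to accumulated reward; we charge them to accumulated interference. Our acknowledgments form a synchronizer in the sense of [4]. Re-examining discarded options on many time scales is standard for nonstationary bandits [3,17], and gains from trends are used to offset losses in [12]. We also use exponential weights [9], fixed share [11] and implicit exploration [15].

Section 2 gives the model. Sections 3, 4 and 5 carry out the three steps, and Sect. 6 concludes.

## 2 Preliminaries

Let $M,N\ge2$ and $T\ge3$. Numbers $f_t(j,n)\in[0,1]$, nonincreasing in $n\in\{1,\dots,M\}$, are fixed before play. In round $t$ each user $i$ selects a channel and observes only its reward $Y_i(t)\in[0,1]$. If it is one of $n$ users on channel $j$, then $Y_i(t)$ has mean $f_t(j,n)$, conditionally on the past and on all random draws the users make in this round. Rewards of different users may be correlated. This includes $Y_i(t)=r_j(t)g_j(n)$ with nonincreasing $g_j$ and iid or arbitrary fixed rates. We call user 1 the *leader* and the others *followers*. A random draw is *public* if it is made from the shared bits.

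An *allocation* is a vector $a=(a_1,\dots,a_N)$ of nonnegative integers with sum $M$. There are $K=\binom{M+N-1}{M}\ge\max\{3,M,N\}$ allocations. An allocation is *concentrated* if it uses one channel. Put
$$W_t(a)=\sum_{j:a_j>0}\frac{a_j}{M}f_t(j,a_j),\qquad V_t(a)=\sum_j\frac{a_j}{M}f_t(j,M).$$
Define $e_t(a)=0$ for concentrated $a$, and otherwise
$$e_t(a)=\sum_{j:a_j>0}\big(f_t(j,1)-f_t(j,M)\big).$$
Then $0\le W_t(a)-V_t(a)\le e_t(a)\le M$. An interval as a subscript denotes a sum over its rounds, as in $W_J(a)$. We say that $a$ *beats* $b$ on $J$ by $W_J(a)-W_J(b)$.

To *play* $a$, a user takes its own coordinate of a public, uniformly random channel profile with loads $a$. If everyone plays $a$, each has mean reward $W_t(a)$. Whatever the others do, a user playing $a$ has mean reward at least $V_t(a)$.

The regret is
$$R(T)=M\max_a\sum_{t=1}^TW_t(a)-E\sum_{t=1}^T\sum_{i=1}^MY_i(t).$$
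A *schedule* on an interval $I$ divides it into subintervals, called pieces, and assigns an allocation to each. Its value is the sum of the corresponding $W_t$. Let $\mathrm{OPT}_I(c)$ be the maximum over schedules of the value minus $c$ times the number of pieces. It is nonincreasing in $c$.

Throughout, $\ell=\lfloor\log_2T\rfloor+1$, and $C$ denotes an absolute constant that may change between occurrences.

## 3 Rewards Achievable While Messages Are Delayed (Step 1)

In this section and the next, fix an integer $k$ with $100K\le k\le T$ and a scale $0<H\le\sqrt T$. We consider a run of $T'\le T$ consecutive rounds, numbered from 1. Put
$$h=\frac Hk,\qquad s=\frac{h}{108M^5\ell},\qquad \lambda=16MH,\qquad G=60M\ell H,\qquad \Lambda=20kK\ell^2 .$$
Here $s$ will be the accuracy of all estimates and $G$ an alarm threshold. Until Theorem 1 we assume
$$s\ge16kKN\ell\Lambda. \tag{1}$$
Let $\tau$ be the largest power of two not exceeding $s^2/(8kKN\ell\Lambda)$. Then $s\le\tau\le T$.

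A *window* is an interval $\{r2^l+1,\dots,(r+1)2^l\}$ with $2^l\le\tau$. A *block* is a window of length $\tau$. Any interval inside a block is the disjoint union of its maximal windows, of which there are at most $2\ell$.

**Threads.** Each round is publicly assigned to one thread, independently, with probability $\nu_q$ for thread $q$. Each thread has a window length $\tau_q$, and its windows are those of that length. For every allocation and every window length there is a *signal thread* and a *trial thread*, each with
$$\nu_q=4N\Lambda\max\{\tau_q,s\}/s^2. \tag{2}$$
These probabilities sum to at most $1/k$. The remaining probability is divided equally among $k$ *main threads* with $\tau_q=\tau$. For these, $\nu_q$ is at least the right side of (2).

Write $I_q(t)$ for the indicator that round $t$ is assigned to $q$. Let $m_{iq}(t)$ be the mean reward of user $i$ given the past and $I_q(t)=1$. Put
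$$m_{iq}(J)=\sum_{t\in J}m_{iq}(t),\qquad X_{iq}(J)=\frac1{\nu_q}\sum_{t\in J}I_q(t)Y_i(t).$$
The user can compute its *reading* $X_{iq}(J)$.

**Messages.** The leader issues numbered *orders*. An order lists an allocation for each main thread, a *reference allocation*, and the most recently closed window, if any, of each trial thread. Section 4 specifies these contents. Each user holds one order, whose number is its *counter*. All users start with the same order, numbered 0. The leader's current message is the order it holds. A follower's current message is its counter.

Messages are sent by playing an allocation $a$ in *signal form*. Publicly draw two independent channels $j,j'$ with law $a/M$, and a uniform $u\in[0,1]$. Then draw independent Bernoulli($u$) bits $\beta(i,\mu)$ for all users $i$ and all possible messages $\mu$. Let $\beta_i$ be the bit of user $i$'s current message. The user selects $j$ if $\beta_i=1$, and $j'$ otherwise. Its channel has law $a/M$, so its mean reward is still at least $V_t(a)$.

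At the end of a window $D$ of a signal thread $q$, user $i$ *hears* $\mu$ from $i'\ne i$ if
$$\frac1{\nu_q}\sum_{t\in D}I_q(t)\,\mathbf 1\{j\ne j'\}\,\beta_i\,Y_i(t)\,\big(u-\beta(i',\mu)\big)\ge2s. \tag{3}$$
Each term uses the public draws of its own round.

**Defaults.** The default play of a user depends on the thread.

- In a main thread, it is the allocation listed in the user's order.
- In a signal thread of $a$, it is $a$ in signal form until the user's counter has risen three times within the current window. Afterwards it is the reference allocation of the user's order.
- In a trial thread of $a$, it is $a$, unless the user's order lists the current window as closed. In that case it is the reference allocation of that order.

A *session* of user $i$ in thread $q$ is a maximal interval inside a window of $q$ on which the user's counter is constant. The default is constant during a session.

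**Alarms.** A user starts each session with its default and keeps it until an alarm. The signal threads of the allocation concentrated on $j$ are called *probes* of $j$. For a window $D$ on which the counter of $i$ is constant, define the *benchmark* $B_i(D)$ as the largest of the following numbers:

- $X_{iq}(D)-\lambda$, for each probe $q$ with $\tau_q=|D|$ in which $i$ kept its default throughout $D$;
- $B_i(D_1)+B_i(D_2)$, if $D$ has two halves $D_1,D_2$.

For an interval $J$ inside a session, let $B_i(J)$ be the sum of the benchmarks of its maximal windows. An alarm occurs in thread $q$ when such an interval satisfies
$$B_i(J)-X_{iq}(J)\ge G. \tag{4}$$

For the rest of the session the user runs the following *fallback*. It privately samples its channel from a distribution $w$, initially uniform. Put $\gamma=\Lambda/s$. After each round it sets
$$z_j=\frac{I_q(t)(1-Y_i(t))\mathbf 1\{i\text{ selected }j\}}{\nu_qw_j+\gamma},\qquad 
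w_j\leftarrow\Big(1-\frac1T\Big)\frac{w_je^{-\gamma z_j}}{\sum_{j'}w_{j'}e^{-\gamma z_{j'}}}+\frac1{NT}.$$
Figure 1 collects these rules as the Guarded Signalling (GS) algorithm.

> **GS (for user $i$, in each round)**
> 1. Draw the public thread. Play the fallback if its current session has had an alarm, and the default otherwise.
> 2. Update the readings, benchmarks and fallbacks. In every thread, test (4) on all intervals of the session that end now.
> 3. If $i=1$, run the controller of Fig. 2.
> 4. Evaluate (3) for the signal windows that end now.
> 5. If $i\ne1$ and the next numbered order was heard from the leader, adopt it.
> 6. If $i=1$ and its current counter has by now been heard from every follower, issue and adopt the next order, using the controller's current state.
>
> **Fig. 1.** Pseudocode of GS

Let $\mathcal E$ be the event that the following hold for all users, threads, channels, messages and intervals $J$ inside a window of the thread.

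- The reading $X_{iq}(J)$, the same sum with $1-Y_i$ in place of $Y_i$, and the sums in (3) are all within $s$ of the sums of their conditional means.
- $\sum_{t\in J}z_j(t)\le|J|-f_J(j,M)+s$ whenever the fallback is active throughout $J$.

**Lemma 1.** *$P(\mathcal E)\ge1-1/T$. On $\mathcal E$, if $J$ lies after the alarm in a session, then $m_{iq}(J)\ge f_J(j,M)-4s$ for all $j$.*

*Proof.* Each sum in the first item, once centered, is a martingale with increments at most $2/\nu_q$ in absolute value and conditional variances at most $1/\nu_q$. Apply the exponential Markov inequality with parameter $2\Lambda/s$, using $e^x\le1+x+x^2$ for $|x|\le1$. Except with probability $2e^{-\Lambda}$, the deviation is at most $s/2+2\Lambda\tau_q/(s\nu_q)\le s$.

The inequality $x/(1+x)\le\ln(1+x)$ gives
$$e^{\gamma z_j}\le1+\frac{\gamma I_q(t)(1-Y_i(t))\mathbf 1\{i\text{ selected }j\}}{\nu_qw_j}.$$
The right side has conditional mean at most $\exp(\gamma(1-f_t(j,M)))$. Hence each inequality in the second item fails with probability at most $e^{-\gamma s}=e^{-\Lambda}$. A user has at most $(T+1)^{K\ell+1}K^{k+1}$ possible messages, so a union bound proves the first claim.

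For the second claim, sum the changes of $\ln w_j$ over $J$. Since $w_j\ge1/(NT)$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\sum_{t\in J}\langle w,z\rangle\le\sum_{t\in J}z_j+\frac{\ln(NT)+2}{\gamma}+\frac\gamma2\sum_{t\in J}\sum_{j'}w_{j'}z_{j'}^2 .$$
We have $\nu_q\langle w,z\rangle=I_q(1-Y_i)-\gamma\sum_{j'}z_{j'}$ and $w_{j'}z_{j'}^2\le z_{j'}/\nu_q$. Therefore
$$\frac1{\nu_q}\sum_{t\in J}I_q(1-Y_i)\le|J|-f_J(j,M)+2s+\frac{3\gamma N(|J|+s)}{2\nu_q}.$$
The last term is at most $s$ by (2). The left side is at least $|J|-m_{iq}(J)-s$. ∎

From now on we work on $\mathcal E$. A bit $\beta(i',\mu)$ has no effect on the profile unless $\mu$ is the current message of $i'$. If it never is during $D$, every term of (3) has conditional mean zero, and $\mu$ is not heard. So only genuine orders are adopted, and every follower's counter equals the leader's or is one less.

The next lemma protects a user regardless of what the others do.

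**Lemma 2.** *For every interval $J$ inside a session and every allocation $a$, we have $m_{iq}(J)\ge V_J(a)-2G$.*

*Proof.* We first show by induction on $|D|$ that, whenever $B_i(D)$ is defined,
$$B_i(D)\ge f_D(j,M)-\lambda-s\quad\text{for all }j. \tag{5}$$
If user $i$ kept its default in the probe of $j$ throughout $D$, its reading gives (5). Otherwise (4) held in this probe for an interval $J'\subsetneq D$ on which the user kept that default. Thus $B_i(J')\ge f_{J'}(j,M)-s+G$. The rest of $D$ consists of at most $2\ell$ smaller windows, to which (5) applies. By definition, $B_i(D)$ is at least the sum of the benchmarks in any partition of $D$ into windows. Since $G\ge2\ell(\lambda+s)$, we obtain (5).

Now split $J$ into the part where the user keeps its default and the part after the alarm. Remove the last round of the first part, and call what remains of that part $J_1$. Test (4) failed on $J_1$, so
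$$m_{iq}(J_1)\ge f_{J_1}(j,M)-2\ell(\lambda+s)-G-s.$$
The removed round costs at most 1, and the second part costs at most $4s$ by Lemma 1. Hence $m_{iq}(J)\ge f_J(j,M)-2G$. Average over $j$ with weights $a_j/M$. ∎

Call $a$ *steady* on an interval if no allocation beats it by more than $15H$ on any subinterval.

**Lemma 3.** *Let $J$ lie in a session with default $a$, in either form, before any alarm. If $a$ is steady on $J$ and $e_J(a)\le h$, then $J$ does not satisfy (4).*

*Proof.* We show by induction on $|D|$, for all users together, that $B_i(D)\le W_D(a)$ for each window $D\subseteq J$ where it is defined. It suffices to show that every probe reading used in $B_i(D)$ is at most $W_D(a)+\lambda$. A reading of channel $j$ is at most $f_D(j,1)+s$. There are three cases.

Suppose $a_j=0$. By monotonicity, moving one user from channel $j'$ to $j$ raises $MW_t(a)$ by at least $f_t(j,1)-f_t(j',a_{j'})$. Averaging with weights $a_{j'}/M$ and using steadiness gives $f_D(j,1)\le W_D(a)+15MH$.

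Suppose $a_j>0$ and $a$ is not concentrated. Comparison with the allocation concentrated on $j$ gives
$$f_D(j,1)\le f_D(j,M)+h\le W_D(a)+15H+h.$$

Finally, suppose $a$ is concentrated on $j$. The counter of $i$ is constant on $D$, so no counter rises more than twice there. Every user's default in this probe is therefore channel $j$ throughout $D$. An alarm before the last round of $D$ would involve an interval $J'$ made of smaller windows. By induction its benchmark is at most $W_{J'}(a)$, while its reading is at least $W_{J'}(a)-s$. So there is no such alarm. All users stay on $j$, and the reading is at most $W_D(a)+s$.

This completes the induction. In the session under consideration the reading on $J$ is at least $V_J(a)-s\ge W_J(a)-h-s$. Thus the left side of (4) is at most $h+s<G$. ∎

**Lemma 4.** *Let $I$ lie inside a block, and suppose the leader's counter takes at most four values on $I$. If $a$ is steady on $I$, then $e_I(a)\le h$. Consequently, a session has no alarm as long as its default allocation has been steady on it.*

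*Proof.* Assume that $a$ is not concentrated, and put $h_0=9M^4s\ge M$. Let $D\subseteq I$ be a window on which all counters are constant and $h_0\le e_D(a)\le2h_0$. By Lemma 3, all users keep the signal form of $a$ in its signal thread throughout $D$.

Consider (3) for the actual message of $i'$. Given $u$ and $j\ne j'$, the mean of $\beta_iY_i(u-\beta_{i'})$ is
$$u^2(1-u)\,E\big[f_t(j,1+Z)-f_t(j,2+Z)\big],\qquad Z\sim\mathrm{Bin}(M-2,u).$$
After integration over $u$, the increment $f_t(j,1+r)-f_t(j,2+r)$, for $0\le r\le M-2$, has coefficient
$$\frac{(r+1)(r+2)(M-1-r)}{(M-1)M(M+1)(M+2)}\ge\frac2{3M^3}.$$
Each channel used by $a$ is drawn as $j$, with $j'\ne j$, with probability at least $1/(2M)$. The conditional means in (3) therefore sum to at least $e_D(a)/(3M^4)\ge3s$. So everyone hears everyone. Either a follower catches up or the leader issues an order, and some counter rises immediately after $D$.

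Divide $I$ into at most $4M$ intervals on which all counters are constant. Remove the last round of one of them. What remains contains no window with $e_D(a)\ge h_0$. Indeed, a minimal such window would have $e_D(a)\le2h_0$ and would force a counter to rise. Hence
$$e_I(a)\le4M(2\ell h_0+M)\le108M^5\ell s=h.$$

During a session the leader's counter takes at most two values. The last assertion now follows from Lemma 3. ∎

## 4 An Algorithm for Socially Optimal Allocation at One Scale (Step 2)

The leader divides the run into *phases*, without waiting for its orders to arrive. Put $c=kH$ and $\Gamma=c\ln(Kk^2)$. The leader keeps scores $x_a\in[-\Gamma,0]$, initially zero, and probabilities $p_a\propto e^{x_a/c}$.

In each phase the reference allocation $b^\circ$ is one with the largest score. Allocation $a$ is assigned $\lfloor kp_a\rfloor$ main threads, and $b^\circ$ also receives those left over. As few threads as possible are reassigned between phases. An allocation is *supported* if it has a main thread. The allocation assigned to a main thread is its *target*. Let $\tilde p_a$ be the fraction of main threads with target $a$, and put
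$$U_t=\sum_a\tilde p_aW_t(a).$$
Then $\|p-\tilde p\|_1\le2K/k$, and $p_b\ge1/k$ for every supported $b$.

For an interval $J$ inside the phase, let $\hat W_J(a)$ be the sum of the leader's readings on the maximal windows of $J$. Each reading is taken from the trial thread of $a$ with that window length. The estimate is *available* if none of these windows has been closed in its thread. The Phased Weights (PW) controller is given in Fig. 2.

> **PW (for the leader, at the end of each round)**
> 1. For each trial thread with an open window, compare its reading since the start of that window with the reading of the trial thread of $b^\circ$ of the same length. Close the window if it is behind by at least $10H$.
> 2. End the phase if a block or the run ends; call this a *timeout*. Also end it if some interval $J$ of the phase, ending now, has available estimates with $\hat W_J(a)-\hat W_J(b)\ge H$ and $b$ supported.
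> 3. If the phase, say $I$, has ended:
>    - Set $g_a=\max\{\hat W_I(a)-\hat W_I(b^\circ),-4H\}$ if $\hat W_I(a)$ is available, and $g_a=-4H$ otherwise.
>    - With $A=\max_b(x_b+g_b)$, set $x_a\leftarrow\max\{x_a+g_a-A,-\Gamma\}$.
>    - Close all unfinished trial windows. Recompute the targets and $b^\circ$.
>
> **Fig. 2.** Pseudocode of PW

**Lemma 5.** *The following hold in every phase $I$.*

*(a) In a trial thread of $a$, all users play $a$ as long as its window is open. Available estimates of differences have error at most $h$.*

*(b) No allocation beats a supported one by more than $2H$ on a subinterval of $I$.*

*(c) With $d_a=W_I(a)-W_I(b^\circ)$, we have $|g_a-\max\{d_a,-4H\}|\le h$.*

*Proof.* Every open window began in the current phase. We prove (a) by induction on the round $t$, together with the following assertion: if the phase continues after $t$, no allocation has beaten a supported one by more than $3H/2$ on a subinterval so far. A round contributes at most $1\le H/2$, so this assertion at $t-1$ implies (b) through round $t$.

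Consider a trial window of $a$ that is open in round $t$. The corresponding window of $b^\circ$ is also open, and by induction both readings have been accurate to within $s$. On every prefix ending before $t$, therefore, $b^\circ$ beats $a$ by less than $10H+2s$. By (b), it beats $a$ by at most $12H+2s$ on any subinterval of such a prefix. By (b) again, $a$ is steady there. No order lists the window as closed, and Lemma 4 excludes alarms. So all users play $a$ in this thread in round $t$. An estimated difference involves at most $4\ell$ readings, and $4\ell s\le h$. This proves (a) at $t$.

Suppose now that $a$ beats a supported $b$ by more than $3H/2$ on an interval ending at $t$. Take the shortest such interval $J$. For any subinterval $J'$, the parts of $J$ before and after $J'$ each contribute at most $3H/2$ to this advantage. Thus $b$ beats $a$ on $J'$ by at most $3H/2$, and $b^\circ$ beats $a$ there by at most $7H/2$. No window of $a$ inside $J$ has been closed. Neither has one of $b$, by (b). The estimated difference is at least $3H/2-h\ge H$, so the phase ends. This completes the induction.

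For an available estimate, (c) follows from (a). Otherwise $b^\circ$ beat $a$ by at least $10H-2s$ on some subinterval. By (b), $a$ recovers at most $2H$ on either side of it, so $d_a\le-4H$. ∎

We next compare actual rewards with $U_t$. Let $P$ be the number of phases.

**Lemma 6.** *For every user $i$,*
$$\sum_{t\le T'}\sum_q\nu_qm_{iq}(t)\ge\sum_{t\le T'}U_t-\frac{CKGP}{k}-CG\Big(1+\frac{T'}\tau\Big).$$

*Proof.* For a round $v$, let $v^+$ be the first round in which the leader's counter exceeds its value at $v$ by four, or infinity if there is none. On $[v,v^+)$ the leader's counter takes at most four values, and every other counter takes at most five. From $v^+$ on, each user has increased its counter at least three times since $v$. It holds an order composed after round $v$ was played, and its current sessions began after $v$.

*Main threads.* Fix a main thread and a maximal interval $J$ inside a block on which its target is a constant $a$. This interval is a union of phases. Consider one of them, beginning at $v$. From $v^+$ until the end of this phase, all defaults equal $a$. Lemmas 4 and 5(b) exclude alarms, so $m_{iq}(t)=W_t(a)$.

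On the initial part of the phase, before $v^+$, Lemma 4 shows that replacing $W_t(a)$ by $V_t(a)$ costs at most $h$. Let $v_0$ be the first round of $J$. The interval $J\cap[v_0,v_0^+)$ lies in the union of these initial parts and meets at most five sessions. By Lemma 2, the total loss on it against $V_t(a)$ is at most $10G$.

After $v_0^+$ the user's default is $a$, which earns at least $V_t(a)$. By Lemma 1, fallbacks then lose at most $20s\le h$ in the initial part of each phase. The total loss on $J$ is thus at most $10G$, plus $2h$ per phase.

Since $g_a\in[-4H,3H]$, an update changes each score by at most $7H$. It therefore changes $p$ by at most $e^{14/k}-1\le16/k$ in $\ell_1$ norm. At most $16+4K\le10K$ targets change. The loss of all main threads against their targets, weighted by their probabilities, is at most
$$2hP+10G\big(\lceil T'/\tau\rceil+10KP/k\big).$$

*Other threads.* For a signal or trial thread $q$, cut the run at its window boundaries and at phase boundaries. There are at most $T'/\tau_q+P$ resulting intervals. We claim that on each the loss against $W_t(b^\circ)$ is at most $11G$.

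An initial part during which a trial window is open loses at most $10H+2s+1$, by Lemma 5(a) and the closing rule. Let $v$ be the first round after that part, or the first round of the interval if there is no such part. Before $v^+$, the further loss is at most $10G+h$ by Lemmas 2 and 4. From $v^+$ on, everyone plays $b^\circ$ without an alarm and there is no loss. This proves the claim.

The total loss in $q$ is also at most $T'$. It is therefore at most
$$T'\min\{1,11G/\tau_q\}+11GP.$$
By (2), $\nu_q\min\{1,11G/\tau_q\}\le44N\Lambda G/s^2$. There are at most $2K\ell$ such threads, so their weighted loss is at most $11GT'/(k\tau)+11GP/k$. Finally, by Lemma 5(b), replacing $W_t(b^\circ)$ by $U_t$ in these threads costs at most $2HP/k$. ∎

Call a phase *unfavorable* for $a^*$ if some allocation beats $a^*$ by more than $H/(20K)$ on a subinterval of it.

**Lemma 7.** *Fix $a^*$ and an interval $J$ consisting of $P'$ whole phases. Suppose $P''$ of them are unfavorable for $a^*$ or end in a timeout. Then*
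$$W_J(a^*)-U_J\le2\Gamma+15KhP',\qquad P'\le4K\Gamma/H+29KP''.$$

*Proof.* Let $\Psi=-c\ln p_{a^*}\in[0,2\Gamma]$. Imposing the floor $-\Gamma$ multiplies $\sum_ae^{x_a/c}$ by at most $1+k^{-2}$. In one update, therefore,
$$\Delta\Psi\le c\ln\sum_ap_ae^{g_a/c}-g_{a^*}+h\le\langle p,g\rangle-g_{a^*}+17h.$$
By Lemma 5(c) and $\|p-\tilde p\|_1\le2K/k$, the loss of $U$ against $a^*$ in this phase is at most
$$g_{a^*}-\langle p,g\rangle+2h+8Kh\le-\Delta\Psi+15Kh.$$
Summing proves the first inequality.

For the second, put $y_a=x_a-x_{a^*}$ and $\Phi=\sum_ay_a\in[-K\Gamma,K\Gamma]$. Any update raises $\Phi$ by at most $14KH$. We show that a phase not counted in $P''$ lowers it by at least $H/2$.

In such a phase, $g_a\le g_{a^*}+\delta$ for all $a$, where
$$\delta=\frac H{20K}+2h\le\frac{0.07H}{K}.$$
Thus $x_{a^*}$ falls by at most $\delta$. Each $y_a$ rises by at most $\delta$, whether or not the floor is applied to $x_a$.

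The phase ended because some allocation beat a supported $b$ by at least $H-h$ on a subinterval. Since the phase is not unfavorable, $a^*$ beats $b$ over the whole phase by at least $H-h-3H/(20K)$. Hence $g_{a^*}-g_b\ge0.9H$. Also $x_b\ge-c\ln k$, so the floor is not applied to $x_b$, and $y_b$ falls by at least $0.9H$. It follows that $\Phi$ falls by at least $H/2$.

We conclude that $(P'-P'')H/2\le2K\Gamma+14KHP''$, which gives the second inequality. ∎

Put $L=C_0K^4\ell^2$, where $C_0$ is a sufficiently large absolute integer, and put $\theta=L/k$.

**Theorem 1.** *In the model of Sect. 2, let $100K\le k\le T$ and $0<H\le\sqrt T$. If the users run GS with controller PW on a fixed interval $I$, the expected reward of each user is at least*
$$(1+\theta)\,\mathrm{OPT}_I(LkH)-\theta\,\mathrm{OPT}_I(H/L)-(kL)^4|I|/H. \tag{6}$$
*If (1) fails, the users may play arbitrarily and the bound still holds.*

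*Proof.* If (1) fails, then $H\le(kL)^4$ and (6) is nonpositive. So assume (1), and write $T'=|I|$.

Take a schedule attaining $\mathrm{OPT}_I(LkH)$, with $S\ge1$ pieces and value $v^*$. Let $P^*$ count the phases that lie inside one piece and are unfavorable for its allocation. In each of them, insert the better allocation on the witnessing subinterval. This adds at most two pieces and gains more than $H/(20K)$. Since $L\ge80K$,
$$\frac{P^*H}{40K}\le\mathrm{OPT}_I(H/L)-\mathrm{OPT}_I(LkH). \tag{7}$$

Apply Lemma 7 to the whole phases in each piece. At most $S-1$ other phases meet several pieces, so
$$P\le S(4K\Gamma/H+1)+29K(P^*+T'/\tau+1).$$
The partial phases at the ends of a piece cost at most $4H$ together, by Lemma 5(b). Lemmas 6 and 7 now give, on $\mathcal E$,
$$\sum_t\sum_q\nu_qm_{iq}(t)\ge v^*-S(4H+2\Gamma)-\frac{CKGP}k-CG\Big(1+\frac{T'}\tau\Big).$$
Using $\Gamma\le3k\ell H$ and $G\le60K\ell H$, the right side is at least
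$$v^*-CK^3\ell^2kH\,S-\frac{CK^3\ell H}{k}\,P^*-CK^2\ell H\,\frac{T'}\tau .$$

For large $C_0$, the first subtracted term is at most $LkHS-1$. The second is at most $\theta$ times the right side of (7). Since $1/\tau\le Ck^4K^{13}\ell^5/H^2$, the third is at most $(kL)^4T'/H$. Thus on $\mathcal E$ the sum of the user's conditional mean rewards exceeds the deterministic quantity (6) by at least 1. Failure of $\mathcal E$ costs at most 1 in expectation. ∎

Bound (6) alone need not give sublinear regret. It loses a fraction $\theta$ of the difference between two optima, and that difference can be linear in $|I|$. The next step recovers this loss.

## 5 An Algorithm for Socially Optimal Allocation with Nearly Square-root Regret (Step 3)

The Multi-Scale (MS) algorithm in Fig. 3 takes an integer $1\le S\le T$ as input. For regret against a fixed allocation, take $S=1$.

> **MS (for all users)**
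> 1. If $L>T^{1/16}$, play arbitrarily. Otherwise set $\rho=\lceil\exp\sqrt{\ln T\ln L}\,\rceil$, $k=2L\rho$ and $d=\lfloor\ln T/\ln\rho\rfloor$.
> 2. Set $T_r=\lceil T/\rho^r\rceil$ for $1\le r\le d$, and $T_0=T-\sum_{r\ge1}T_r$.
> 3. Set $H_r=\sqrt{T/S}\,(L^2k)^{-r}$ for $r\ge0$.
> 4. Arrange the $T$ rounds in a cycle. Divide it into arcs of lengths $T_0,\dots,T_d$, and apply a public uniformly random rotation.
> 5. Arc $r$ consists of at most two intervals of time. On each, start a new run of GS and PW with parameters $k$ and $H_r$.
>
> **Fig. 3.** Pseudocode of MS

**Theorem 2.** *Suppose the mean rewards $f_t(j,n)$ are fixed in advance, common to all users and nonincreasing in $n$. Suppose the users know $M,N,T$ and have distinct indices, a common clock and shared random bits. Under MS with input $S$, the expected reward of every user is at least the value of the best schedule with at most $S$ pieces, minus*
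$$\sqrt{ST}\,\exp\Big(C\sqrt{\ln T\,\ln(K\ln T)}\Big).$$
*In particular, for $S=1$,*
$$R(T)\le M\sqrt T\,\exp\Big(C\sqrt{\ln T\,\ln(K\ln T)}\Big).$$

*Proof.* We have $\ln L\le C\ln(K\ln T)$. If $L>T^{1/16}$, then $\exp(4\sqrt{\ln T\ln L})\ge T$ and there is nothing to prove. Otherwise $L\le\rho\le2T^{1/4}$, so $100K\le k\le T$ and Theorem 1 applies with $\theta=1/(2\rho)$. The arc lengths satisfy
$$0\le T_r\le2T\rho^{-r},\qquad T_{r+1}\ge\theta T_r\quad(r<d),\qquad \theta T_d\le1. \tag{8}$$

Put $c_r=LkH_r$, so that $c_{r+1}=H_r/L$. Let $O_r=\mathrm{OPT}_{[1,T]}(c_r)$, and fix a schedule attaining it. Let $o_r(t)$ be its value in round $t$, reduced by $c_r$ if a piece begins there. For any interval $I$,
$$\Big|\mathrm{OPT}_I(c_r)-\sum_{t\in I}o_r(t)\Big|\le c_r. \tag{9}$$
For one direction, restrict the fixed schedule to $I$. For the other, replace its part on $I$ by a schedule optimal for $I$. Each operation requires at most one additional charge $c_r$.

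Every round belongs to arc $r$ with probability $T_r/T$. The numbers $o_r(t)$ do not depend on the rotation, because the functions $f_t$ are fixed in advance. By Theorem 1 and (9), each user's expected reward is at least
$$\sum_{r=0}^d\frac{T_r}T\big[O_r-\theta(O_{r+1}-O_r)\big]-\sum_{r=0}^d\Big[4c_r+(kL)^4\frac{T_r}{H_r}\Big]. \tag{10}$$

The sequence $O_r$ is nondecreasing. By (8),
$$\sum_{r=0}^dT_r(O_r-O_0)\ge\sum_{r=1}^dT_r(O_r-O_{r-1})\ge\theta\sum_{r=0}^{d-1}T_r(O_{r+1}-O_r).$$
The gain at each scale thus covers the loss at the preceding one. The loss at the last scale is at most
$$\frac{\theta T_d}{T}(O_{d+1}-O_d)\le\frac{T+c_d}{T}\le1+c_0.$$
Hence the first sum in (10) is at least $O_0-1-c_0$.

In the second sum, $\sum_r4c_r\le8c_0$, and
$$\frac{T_r}{H_r}\le2\sqrt{ST}\,\Big(\frac{L^2k}{\rho}\Big)^r=2\sqrt{ST}\,(2L^3)^r.$$
A schedule with at most $S$ pieces has value at most $O_0+Sc_0$, and $Sc_0=Lk\sqrt{ST}$. The user's shortfall is therefore at most
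$$C(kL)^4(2L^3)^d\sqrt{ST}.$$
Finally, $d\le\sqrt{\ln T/\ln L}$ and $\ln(kL)\le C\sqrt{\ln T\ln L}$, which gives the stated bound. ∎

The exponent $1/2$ cannot be improved. If $f_t(j,n)$ does not depend on $n$, each user faces an ordinary bandit problem. The lower bound of [2] then gives worst-case regret $\Omega(\sqrt T)$. For fixed $M,N$, the minimax regret in our model is thus $T^{1/2+o(1)}$.

Note that the guarantee holds for each user separately, so no user is sacrificed to raise the total. Note also that the result is asymptotic. Its constants are large, and since MS enumerates allocations and messages, we make no claim of computational efficiency.

## 6 Conclusion

We showed that indexed users with a common clock and shared random bits can learn the socially optimal allocation from their own noisy rewards. For fixed known $M,N$ and known $T$, the regret is $T^{1/2+o(1)}$, uniformly over all mean rewards that are fixed in advance, common to the users and nonincreasing in the load. In this model, withholding communication and load information does not change the regret exponent. We leave open whether the overhead can be made polynomial in $M$, $N$ and $\ln T$, and whether the shared bits or the monotonicity assumption can be removed.
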